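# Random ReLU Networks Classify Like Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a two-layer ReLU network with random bottom-level weights be before its *sign* agrees with a given classifier on most inputs? Known lower-bounds concern the squared loss, limit the top-level weights, or require exact agreement. We determine the width for zero-one loss with unrestricted weights. For Gaussian inputs in $\mathbb R^d$ and a target depending on a fixed number of directions, the best error at any width between $d^{k+0.01}$ and $d^{k+0.99}$ converges to the best error of a degree-$k$ polynomial threshold function. We also give an explicit classifier on which networks with bounded biases need width $e^{\Omega(d)}$ to beat random guessing by a constant. The lower-bounds apply a dimensionality argument to the gradient of the network along a random curve.

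## 1 Introduction

### 1.1 Background and motivation

The limits of random ReLU features are well understood for regression. Yehudai and Shamir (2019) showed that approximating a single neuron requires exponentially many features or exponentially large weights. Kamath, Montasser and Srebro (2020) removed the condition on the weights. Ghorbani, Mei, Misiakiewicz and Montanari (2021) showed that about $d^k$ features fit only the degree-$k$ part of a target. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis (2021) found the width needed for Lipschitz functions, up to constants in the exponent.

None of these lower-bounds transfers to classification, since a network may be far from the target in $L_2$ and still have the correct sign. For example, the level sets of a single neuron are halfspaces, which $O(d)$ random ReLUs classify to any fixed accuracy.

Kamath et al. left strong zero-one lower-bounds for explicit targets as an open problem. Building on Alman and Williams (2017), they showed that such bounds for *arbitrary* feature maps would give new lower-bounds for depth-two threshold circuits. We solve the problem for the features that motivated it: ReLUs with uniformly random directions.

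### 1.2 Our results

We answer the following question:

> *How many random ReLU features are needed before some threshold of a linear combination of them, with weights of any size, has small classification error?*

Inputs are standard Gaussian unless stated otherwise. Let $\mathrm{opt}_k(f)$ be the least error with which the sign of a polynomial of degree at most $k$ predicts $f$.

**Theorem 1 (Informal characterization).** Let $f$ depend on a fixed number of coordinates, and fix $k\ge1$. Suppose $r/d^k\to\infty$ and $r\le d^{k+1}/\operatorname{polylog}d$. Then the least error of a width-$r$ random ReLU network, with a suitable fixed bias distribution, converges in probability to $\mathrm{opt}_k(f)$. Training the biases does not lower this limit.

**Theorem 2 (Informal exponential lower-bound).** Let $f(x)=\operatorname{sign}(\sin(d^{36}x_1))$. A random ReLU network with bounded biases needs width $e^{\Omega(d)}$ to reach error $0.49$ on $f$. With arbitrary biases it needs width $e^{\Omega(d^{1/3})}$, and this also holds for uniform inputs on $[-1,1]^d$.

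| Bound | Error | Biases | Width | Theorem |
|---|---|---|---|---|
| Upper | $\mathrm{opt}_k+\epsilon$ | random | $O(d^k)$ | 3 |
| Lower | below $\mathrm{opt}_k-\epsilon$ | arbitrary | $d^{k+1}/\operatorname{polylog}d$ | 4 |
| Lower | below $1/2-\epsilon$, explicit target | bounded | $e^{\Omega(d)}$ | 5(a) |
| Lower | below $1/2-\epsilon$, explicit target | arbitrary | $e^{\Omega(d^{1/3})}$ | 5(b), (c) |

**Discussion.** Two halfspaces already defeat random features. No width of the form $d^{O(1)}F(\epsilon)$ suffices to classify their intersection with error $\epsilon$, whatever the function $F$ (Corollary 8). The target of Theorem 2 is also simple. Up to negligible error, it is the sign of a two-layer network of polynomial width whose directions all equal $e_1$.

Our lower-bounds use the near-orthogonality of random directions. They do not cover arbitrary feature maps, for which the problem of Kamath et al. remains open, or all of the permutation-invariant weight distributions allowed by Hsu et al. We have not optimized the constants, and we do not know whether $d^{1/3}$ can be replaced by $d$.

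### 1.3 Our techniques

#### 1.3.1 Upper-bounds

We follow the plan of Hsu et al., which goes back to Barron (1993): pass to a polynomial, write it as an average of ReLUs, and sample. Anti-concentration of the polynomial converts $L_2$ accuracy into agreement of signs.

#### 1.3.2 Lower-bounds

The lower-bounds of Hsu et al. rest on the fact that a low-dimensional subspace cannot be close to many nearly orthogonal vectors. Applied in function space, this controls $L_2$ distances. It leaves open that a network is tiny on most inputs and encodes the target in the signs of those tiny values. We exclude this by applying the same fact in $\mathbb R^d$.

1. Move the input along a short arc of a random ellipse. The gradient of the network splits into a smooth part and a rough part, and the increments of the smooth part lie close to one line.
2. The increments of the rough part over consecutive arcs are long and far from parallel, because they come from different neurons. One line cannot be close to two of them. Hence the gradient cannot be small at three well-spaced points of the arc.
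3. It follows that the gradient is rarely small, and then that the network is rarely small. After this, $L_2$ estimates control the sign.

### 1.4 Related work

**Upper-bounds.** Ghorbani et al. (2021) and Yehudai and Shamir (2019) approximate polynomials by random features. Theorem 3 is a variant of their results, included to show that Theorem 4 is tight. Dirksen, Genzel, Jacques and Stollenwerk (2022) and Liu and Yang (2026) give conditions under which random networks separate two classes.

**Lower-bounds.** The results in Section 1.1 are for squared loss, as are the recent bounds for trained shallow networks under product distributions (arXiv:2612.41251). Daniely and Malach (2020) treat the hinge loss under a norm constraint. Sign-rank bounds (Forster, 2002) allow arbitrary weights but concern exact representation. Montanari, Ruan, Sohn and Yan (2019) analyze the max-margin classifier at width proportional to $d$. We know of no earlier superpolynomial width lower-bound for random ReLU networks with an explicit target, constant zero-one error and unrestricted weights.

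We borrow two devices from the study of threshold functions. Counting sign changes on a random ellipse is Kane's (2011) method for polynomials. Separating heavy from light weights is in the spirit of the critical index of Servedio (2007). Our Theorem 7 is an analogue, for two-layer networks, of the noise-stability theorem of Peres (2004) for halfspaces.

## 2 Preliminaries

### 2.1 Notations

Let $\sigma(z)=\max(z,0)$, and let $\operatorname{sign}(z)$ be $1$ for $z\ge0$ and $-1$ otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\gamma$ for the $L_2$ norm under the standard Gaussian measure. Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ are absolute.

Let $h_n$ be the orthonormal Hermite polynomials. We use the following standard facts (see O'Donnell, 2014, for the first two).

- The Gaussian noise operator with correlation $\rho$ multiplies the degree-$n$ Hermite component by $\rho^n$.
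- A polynomial $p$ of degree at most $k$ has $\|\partial_ip\|_\gamma\le\sqrt k\|p\|_\gamma$ and $\mathbb E p^4\le9^k\|p\|_\gamma^4$.
- If also $\|p\|_\gamma=1$, then $\Pr[|p|\le t]\le Ckt^{1/k}$ (Carbery and Wright, 2001).
- For $w$ uniform on $\mathbb S^{d-1}$ and a unit vector $v$,
$$\Pr[|\langle w,v\rangle|>\mu]\le2e^{-d\mu^2/2}.\tag{1}$$

### 2.2 Random bottom layer classifiers

A *network* of width $r$ is a function
$$g(x)=a_0+\sum_{j=1}^ra_j\,\sigma(\langle w_j,x\rangle-b_j),\qquad w_j\in\mathbb S^{d-1}.$$
It has *random directions* if the $w_j$ are independent and uniform on the sphere. Since $\sigma$ is homogeneous, this includes Gaussian initialization. Its error on $f:\mathbb R^d\to\{\pm1\}$ is
$$\operatorname{err}(g,f)=\Pr[\operatorname{sign}g(x)\ne f(x)].$$

A measurable target is *$s$-dimensional* if it depends only on $x_1,\dots,x_s$. By rotation invariance, any other fixed $s$-dimensional subspace would do. For such a target, $\mathrm{opt}_k(f)$ is the infimum of $\operatorname{err}(p,f)$ over polynomials $p(x_1,\dots,x_s)$ of degree at most $k$.

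## 3 Upper-bounds for low-dimensional targets

**Theorem 3 (Formal version of Theorem 1: upper-bound).** Let $f$ be $s$-dimensional, $k\ge1$ and $0<\epsilon\le1/2$. Draw random directions and independent biases with density $\frac12e^{-|b|}$. If $r\ge(ks/\epsilon)^{Ck}d^k$, then with probability at least $1-\epsilon$ some choice of $a_0,\dots,a_r$ gives $\operatorname{err}(g,f)\le\mathrm{opt}_k(f)+\epsilon$.

**Proof.** Choose $p$ of degree at most $k$ with $\|p\|_\gamma=1$ and error at most $\mathrm{opt}_k(f)+\epsilon/3$. Let $p_n$ be its homogeneous parts.

Put $\tilde p_n=e^{-\Delta/2}p_n$, where $\Delta$ is the Laplacian. This operator replaces each monomial by the corresponding product of monic Hermite polynomials, so the $\tilde p_n$ are orthogonal. On polynomials of degree at most $k$ in $s$ variables, $\Delta$ has norm at most $ks$. Therefore
$$\|\tilde p_n\|_\gamma\le\|e^{-\Delta/2}p\|_\gamma\le2(ks)^{k/2}.$$

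Write $w=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Integration by parts gives $\mathbb E[\tilde p_n(\xi)\langle\xi,x\rangle^n]=n!\,p_n(x)$. Since $\tilde p_n$ has the parity of $n$,
$$\mathbb E[\tilde p_n(\xi)\,\sigma(\langle\xi,x\rangle)^n]=\tfrac12n!\,p_n(x)\qquad(n\ge1).$$

For $n\ge2$ let $\beta_n(b)=2n(n-1)b^{n-2}e^b\mathbf 1\{b>0\}$, so that $\mathbb E_b[\beta_n(b)\sigma(z-b)]=\sigma(z)^n$. Let $\beta_1=1$. The function $\mathbb E_b\sigma(z-b)-\sigma(z)$ is even in $z$, so it contributes nothing against the odd function $\tilde p_1(\xi)\|\xi\|$. Hence
$$p(x)-p_0=\mathbb E[A(\xi,b)\sigma(\langle w,x\rangle-b)],\qquad A(\xi,b)=\sum_{n=1}^k\frac2{n!}\tilde p_n(\xi)\|\xi\|^n\beta_n(b).$$

The quantity $\|\sigma(\cdot-b)\|_\gamma^2$ is at most $1+b^2$, and at most $e^{-b^2/2}$ when $b>0$. By Cauchy–Schwarz,
$$\mathbb E[\tilde p_n(\xi)^2\|\xi\|^{2n}]\le3^n\|\tilde p_n\|_\gamma^2(d+4n)^n.$$
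Thus the random function $A\,\sigma(\langle w,\cdot\rangle-b)$ has expected squared norm at most $(2ks)^{Ck}d^k$. Taking $a_0=p_0$ and $a_j=A(\xi_j,b_j)/r$ gives
$$\mathbb E\|g-p\|_\gamma^2\le(2ks)^{Ck}d^k/r.$$

For $t=(\epsilon/(Ck))^k$, Carbery–Wright gives $\Pr[|p|\le t]\le\epsilon/3$. By Markov's inequality and the bound on $r$, with probability at least $1-\epsilon$ we also have $\Pr_x[|g-p|>t]\le\epsilon/3$. Outside these two sets of inputs, $g$ and $p$ have the same sign. ∎

## 4 Lower-bounds for zero-one loss

In both theorems below, the weights $a_j$ and the biases $b_j$ may be chosen after seeing the directions.

**Theorem 4 (Formal version of Theorem 1: lower-bound).** There are $c,C>0$ with the following property. Let $d\ge C$, $1\le k,s\le d^c$, $d^{-c}\le\epsilon\le1/2$ and
$$r\le\Big(\frac{\epsilon}{\ln d}\Big)^C\Big(\frac{cd}{k+s}\Big)^{k+1}.$$
With probability at least $1-\epsilon$ over $r$ random directions, every network $g$ with these directions and every $s$-dimensional target $f$ satisfy
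$$\operatorname{err}(g,f)\ge\mathrm{opt}_k(f)-\epsilon.$$

**Theorem 5 (Formal version of Theorem 2).** Let $f(x)=\operatorname{sign}(\sin(d^{36}x_1))$. For all $\epsilon,B>0$ there is $c=c(\epsilon,B)>0$ with the following property. With probability tending to one as $d\to\infty$, every network on $r$ random directions has error at least $1/2-\epsilon$ on $f$ in each of these cases:

- (a) $r\le e^{cd}$ and all $|b_j|\le B$;
- (b) $r\le e^{cd^{1/3}}$;
- (c) $r\le e^{cd^{1/3}}$ and error is measured under the uniform distribution on $[-1,1]^d$.

Both theorems follow from statements about fixed directions. From now on, $a_0$ may be replaced by any affine function $\ell(x)$.

Let $\epsilon=1/M$, where $M$ is an integer larger than a suitable absolute constant, and let $m,B$ be positive integers. Call a network *$(\epsilon,m,B)$-regular* if, for some $\mu>0$,
$$|\langle w_i,w_j\rangle|\le\mu\ \ (i\ne j),\qquad|b_j|\le B,\qquad\mu B^2\le\epsilon^6,\qquad r^4(2\mu)^m\le1.\tag{2}$$
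Set $q=mB/\epsilon$ and $\lambda=q^7$. The proof has three stages.

**1. Choosing a scale.** Let
$$\phi_j=e^{-b_j^2/2},\qquad\Lambda(g)=\sum_j\phi_j\min(1,a_j^2).$$
Neuron $j$ is *heavy* if $|a_j|\ge1$ and *light* otherwise. Write $g=\ell+H+L$, where $H$ and $L$ are the sums over heavy and light neurons.

Discard neurons of weight zero. Multiplying $g$ by a positive constant preserves its sign and changes $\Lambda$ continuously. We may therefore assume that $g$ is *normalized*:
$$\text{either }\Lambda(g)=\lambda,\quad\text{or }\Lambda(g)<\lambda\text{ and all neurons are heavy.}\tag{3}$$

**2. The network is rarely small at this scale.** Appendices B.1 and B.2 prove the following.

**Lemma 6 (Anti-concentration).** An $(\epsilon,m,B)$-regular network with $\Lambda(g)=\lambda$ satisfies $\Pr[|g(x)|\le q^{-36}]=O(\epsilon)$.

**Theorem 7 (Noise stability).** Let $g$ be $(\epsilon,m,B)$-regular, with arbitrary top-level weights. For independent standard Gaussian vectors $x,y$ and $0\le h\le q^{-35}$,
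$$\Pr[\operatorname{sign}g(x)\ne\operatorname{sign}g(x\cos h+y\sin h)]=O(\epsilon).$$

**3. Comparing with the target.** Appendix B.3 shows that, as a function of $x_1,\dots,x_s$, the network is typically within $q^{-36}$ of a degree-$k$ polynomial. Lemma 6 then gives Theorem 4. Appendix B.4 derives Theorem 5 from Theorem 7.

**Corollary 8.** Consider random directions, and require success with probability at least $1/2$.

1. Let $f=1$ exactly when $x_1,x_2>0$. For every $k$ there is $\epsilon_k>0$ such that error $\epsilon_k$ requires width greater than $d^k$ for all large $d$.
2. Let $f$ alternate in sign on $K$ intervals of equal Gaussian measure that partition the $x_1$-axis, where $8\le K\le d^c$. With the biases of Theorem 3, the width needed for error $1/4$ is $d^{\Theta(K)}$.

**Proof.** For the first part, Theorem 4 reduces the claim to $\mathrm{opt}_k(f)>0$, a continuous form of an observation of Minsky and Papert (1969). The error is continuous on the unit sphere of the space of polynomials of degree at most $k$. So the infimum is attained by some $p\ne0$.

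Write $p=x_1^n\,\bar p$ with $\bar p(0,\cdot)\not\equiv0$. If $p$ had error zero, the sign change across the positive $x_2$-axis would make $n$ odd. The absence of a sign change across the negative $x_2$-axis would make $n$ even. Hence the error is positive.

For the second part, the Gaussian integral of $f$ over any interval is at most $1/K$ in absolute value. The sign of a degree-$k$ polynomial changes at most $k$ times, so
$$\mathrm{opt}_k(f)\ge\frac12-\frac{k+1}{2K}.$$
Also $\mathrm{opt}_{K-1}(f)=0$. Apply Theorem 4 with $k+1=\lfloor K/4\rfloor$ and Theorem 3 with $k=K-1$, both with $\epsilon=1/10$. ∎

## Appendix A. Key facts about random ellipses

Assume (2). Let $X,Y$ be independent standard Gaussian vectors, and let
$$x(\theta)=X\cos\theta+Y\sin\theta.$$
For every $\theta$, the pair $(x(\theta),x'(\theta))$ has the same law as $(X,Y)$. Hence the law of the curve is invariant under shifts of $\theta$. Put
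$$\zeta_j=(\langle w_j,X\rangle,\langle w_j,Y\rangle)=(R_j\cos\psi_j,R_j\sin\psi_j),$$
$$I_j(\theta)=\mathbf 1\{R_j\cos(\theta-\psi_j)>b_j\},\qquad\chi_j=\mathbf 1\{R_j>|b_j|\}.$$
Thus $I_j(\theta)$ records whether neuron $j$ is active at $x(\theta)$.

The angle $\psi_j$ is uniform and independent of $R_j$, and $\Pr[R_j>u]=e^{-u^2/2}$. This gives the first fact.

**Fact 9 (Crossings).** We have $\mathbb E\chi_j=\phi_j$. If $\chi_j=0$, then almost surely $I_j$ is constant. Otherwise $I_j$ is the indicator of an arc of length $2\arccos(b_j/R_j)$, and each endpoint is uniform given $R_j$. In particular, $I_j$ is nonconstant on a given arc of length $h$ with probability at most $\phi_jh/\pi$.

Let $\mathbb E^+$ denote expectation under $N(0,(1+\mu)I_2)$. This law is rotation invariant, and its density relative to $N(0,I_2)$ is at most $e^{\mu\|\zeta\|^2/2}$. Moreover,
$$\mathbb E^+\chi_j=e^{-b_j^2/(2(1+\mu))}\le2\phi_j.$$

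**Fact 10 (Pairs of neurons).** For $i\ne j$ and functions $F,G\ge0$,
$$\mathbb E[F(\zeta_i)G(\zeta_j)]\le(1+3\mu)\,\mathbb E^+F\;\mathbb E^+G.$$

**Proof.** With $\rho=\langle w_i,w_j\rangle$, the joint density is
$$\frac{1}{4\pi^2(1-\rho^2)}\exp\Big(-\frac{\|\zeta\|^2+\|\zeta'\|^2-2\rho\langle\zeta,\zeta'\rangle}{2(1-\rho^2)}\Big)\le\frac{1}{4\pi^2(1-\mu^2)}\exp\Big(-\frac{\|\zeta\|^2+\|\zeta'\|^2}{2(1+\mu)}\Big).$$
The right side is $\frac{1+\mu}{1-\mu}$ times the product of two $N(0,(1+\mu)I_2)$ densities. ∎

Call a function of $\zeta_j$ *high-frequency* if its Fourier series in $\psi_j$ contains only frequencies $|n|>m$. Such a function is orthogonal to all polynomials in $\zeta_j$ of degree at most $m$.

**Fact 11 (High frequencies decorrelate).** Let $F(\zeta_i)$ be high-frequency, and let $G$ depend on at most three of the $\zeta_j$ with $j\ne i$. Then
$$|\mathbb E[FG]|\le(2\mu)^m(\mathbb E|F|^2\,\mathbb E|G|^2)^{1/2}.$$

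**Proof.** Let $\rho$ be the norm of the projection of $w_i$ onto the span of those $w_j$. Their Gram matrix has least eigenvalue at least $1-2\mu$, so $\rho^2\le3\mu^2/(1-2\mu)\le4\mu^2$.

We can write $\zeta_i=\rho\zeta'+\sqrt{1-\rho^2}\,\zeta''$. Here $\zeta'$ is a standard Gaussian determined by those $\zeta_j$, and $\zeta''$ is a standard Gaussian independent of them. (If $\rho=0$, then $\mathbb E[FG]=0$.) The conditional expectation of $F$ is therefore the noise operator applied to $F$, evaluated at $\zeta'$. Its norm is at most $\rho^m\|F\|_\gamma$. Now apply Cauchy–Schwarz. ∎

**Fact 12 (Polynomial curves turn slowly).** Let $F$ be an $\mathbb R^d$-valued trigonometric polynomial of degree at most $n$, where $n\ge1$. For all but an $\epsilon$ fraction of $\theta$,
$$\|F(\theta+h)-F(\theta)\|\le\tfrac1{10}\|F(\theta)\|\qquad\text{whenever }|h|\le\epsilon/(200n^3).$$

**Proof.** The values of $F$ span a space of dimension at most $2n+1$. In an orthonormal basis of that space, each nonzero coordinate has the form
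$$p(\theta)=c_pe^{-in\theta}\prod_l(e^{i\theta}-z_l)$$
with at most $2n$ factors. There are at most $6n^2$ roots in total. So for all but an $\epsilon$ fraction of $\theta$, the point $e^{i\theta}$ is at distance at least $\rho=\epsilon/(6n^2)$ from all of them. For such $\theta$, every nonzero coordinate satisfies
$$|p(\theta+h)/p(\theta)-1|\le e^{n|h|+2n|h|/\rho}-1\le e^{0.09}-1<\tfrac1{10}.\qquad∎$$

## Appendix B. Supporting lemmas for the lower-bounds

### B.1 A dimensionality argument for the gradient

**Lemma 13.** An $(\epsilon,m,B)$-regular network with $\Lambda(g)=\lambda$ satisfies $\Pr[\|\nabla g(x)\|\le1]=O(\epsilon)$.

**Proof.** Let $Q_j$ be the convolution of $I_j$ with the de la Vallée Poussin kernel of order $m$. This kernel has $L_1$ norm at most $3$, preserves frequencies $|n|\le m$, and removes frequencies $|n|\ge2m$. So $I_j(\theta)-Q_j(\theta)$ is high-frequency for each $\theta$. Bernstein's inequality gives $|Q_j'|\le6m\chi_j$.

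Split the gradient as $\nabla g(x(\theta))=P(\theta)+J(\theta)$, where
$$P=\nabla\ell+\sum_{\text{light}}a_jQ_jw_j,\qquad J=\sum_{\text{heavy}}a_jI_jw_j+\sum_{\text{light}}a_j(I_j-Q_j)w_j.$$
The smooth part $P$ is a trigonometric polynomial of degree at most $2m$.

Set
$$\tau=M^2/\lambda,\qquad T=M\tau=(mB)^{-7}M^{-4},$$
so that $T\lambda=M^3$. Consider the $M$ grid points $0,\tau,\dots,(M-1)\tau$. A *grid arc* is an interval $A$ between two distinct grid points, and $\Delta_A$ denotes the increment of a function over $A$.

Define $\alpha^A,\beta^A\in\mathbb R^r$ by
$$\beta_j^A=a_j\Delta_AI_j,\qquad\alpha_j^A=\begin{cases}a_j\Delta_AI_j&j\text{ heavy},\\a_j\Delta_A(I_j-Q_j)&j\text{ light}.\end{cases}$$
Then $\Delta_AJ=\sum_j\alpha_j^Aw_j$. We show that each claim in Steps 1–3 holds for all grid arcs simultaneously with probability $1-O(\epsilon)$.

*Step 1: $\|\beta^A\|\ge100$.* Fix a grid point $\theta$. Let $\mathcal E_j$ be the event that $b_j^2+1\le R_j^2\le b_j^2+2$ and $I_j$ switches from $0$ to $1$ in $(\theta,\theta+\tau)$. By Fact 9,
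$$\Pr[\mathcal E_j]=c_1\tau\phi_j,\qquad c_1=\frac{e^{-1/2}-e^{-1}}{2\pi}.$$
On $\mathcal E_j$, both arcs on which $I_j$ is constant have length at least
$$2\arccos(|b_j|/R_j)\ge2/\sqrt{B^2+2}>T.$$
Thus $\Delta_AI_j=1$ for every grid arc $A$ starting at $\theta$. For these arcs,
$$\|\beta^A\|^2\ge S:=\sum_j\min(1,a_j^2)\mathbf 1_{\mathcal E_j},\qquad\mathbb ES=c_1M^2.$$

Since $R_j^2\le B^2+2$ on $\mathcal E_j$, Fact 10 gives
$$\Pr[\mathcal E_i\cap\mathcal E_j]\le(1+O(\mu B^2))\Pr[\mathcal E_i]\Pr[\mathcal E_j]\qquad(i\ne j).$$
Hence $\operatorname{Var}S\le\mathbb ES+O(\mu B^2)(\mathbb ES)^2$. By Chebyshev's inequality, $S\ge c_1M^2/2\ge10^4$ except with probability $O(M^{-2})$. Take a union bound over the $M$ grid points.

*Step 2: $\|\alpha^A-\beta^A\|\le1$.* For every $A$,
$$\|\alpha^A-\beta^A\|^2\le36m^2T^2\sum_{\text{light}}a_j^2\chi_j.$$
The right side does not depend on $A$, and its mean is at most $36m^2M^6/\lambda\le36/M$. Apply Markov's inequality.

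*Step 3: for all grid arcs $A,A'$, possibly equal,*
$$\big|\langle\Delta_AJ,\Delta_{A'}J\rangle-\langle\alpha^A,\alpha^{A'}\rangle\big|\le\tfrac1{100}\|\alpha^A\|\|\alpha^{A'}\|+\|\alpha^A\|+\|\alpha^{A'}\|+1.\tag{4}$$
The difference on the left is $\sum_{i\ne j}\alpha_i^A\alpha_j^{A'}\langle w_i,w_j\rangle$.

Let $\kappa_j$ indicate that $I_j$ is nonconstant on $[0,T]$, and let $F_j=\kappa_j+6mT\chi_j$. Then $F_j\le2$ and $|\alpha_j^A|\le|a_j|F_j$. Rotation invariance and $m^2T\le1$ give $\mathbb E^+F_j^2=O(T\phi_j)$. By Fact 10,
$$\mathbb E[F_i^2F_j^2]=O(T^2\phi_i\phi_j)\qquad(i\ne j).\tag{5}$$
We bound three types of terms.

- **Both indices heavy.** Only the $n_H=\sum_{\text{heavy}}\kappa_j$ heavy neurons that switch can contribute. These terms total at most $\mu n_H\|\alpha^A\|\|\alpha^{A'}\|$ in absolute value. Since $\mathbb En_H\le T\lambda=M^3$ and $\mu\le M^{-6}$, we have $\mu n_H\le1/100$ except with probability $O(M^{-3})$.

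- **Both indices light.** Call this sum $U_{A,A'}$, and expand its square over pairs $(i,j)$ and $(i',j')$. By (5), the terms with $\{i,j\}=\{i',j'\}$ have total expectation $O(\mu^2T^2\lambda^2)$. In every other term, some index occurs exactly once, and its factor is high-frequency. By Fact 11 these terms total $O(\mu^2r^4(2\mu)^m)=O(\mu^2)$. Thus $\mathbb EU_{A,A'}^2=O(M^{-6})$. There are at most $M^4$ pairs of arcs, so all $|U_{A,A'}|\le1$ except with probability $O(M^{-2})$.

- **One index of each type.** Put
$$V_A=\sum_{i\text{ heavy}}\kappa_i\Big(\sum_{j\text{ light}}\alpha_j^A\langle w_i,w_j\rangle\Big)^2.$$
By Cauchy–Schwarz, these terms total at most $\|\alpha^A\|\sqrt{V_{A'}}+\|\alpha^{A'}\|\sqrt{V_A}$ in absolute value. Expand the square in $V_A$. By (5) and $\kappa_i\le F_i^2$, the diagonal terms have total expectation $O(\mu^2T^2\lambda^2)$. By Fact 11, the others total $O(\mu^2r^3(2\mu)^m)$. Thus $\mathbb EV_A=O(M^{-6})$, and all $V_A\le1$ except with probability $O(M^{-4})$.

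Together these prove (4).

*Step 4: at most two grid points have $\|\nabla g\|\le1$.* Apply Fact 12 to $P'$, noting that $T\le\epsilon/(1600m^3)$. By shift invariance, with probability at least $1-\epsilon$,
$$\|P'(\theta)-P'(0)\|\le\tfrac1{10}\|P'(0)\|\qquad(0\le\theta\le T).\tag{6}$$
Assume (6) and the claims of Steps 1–3. Suppose that $\|\nabla g\|\le1$ at three grid points $\theta_1<\theta_2<\theta_3$. Let $A=[\theta_1,\theta_2]$ and $A'=[\theta_2,\theta_3]$.

A $\{0,1\}$-valued function cannot increase over both arcs, and it cannot decrease over both. So $\langle\beta^A,\beta^{A'}\rangle\le0$. Steps 1 and 2 give $\|\alpha^A\|,\|\alpha^{A'}\|\ge99$ and
$$\langle\alpha^A,\alpha^{A'}\rangle\le\|\alpha^A\|+\|\alpha^{A'}\|+1\le0.03\|\alpha^A\|\|\alpha^{A'}\|.$$
The right side of (4) is at most $0.04\|\alpha^A\|\|\alpha^{A'}\|$. Applying (4) to the pairs $(A,A)$, $(A',A')$ and $(A,A')$ yields
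$$\|\Delta_AJ\|,\|\Delta_{A'}J\|\ge20,\qquad\langle\Delta_AJ,\Delta_{A'}J\rangle\le\tfrac12\|\Delta_AJ\|\|\Delta_{A'}J\|.\tag{7}$$

On the other hand, $\|\Delta_AJ+\Delta_AP\|\le2$. So $\Delta_AP\ne0$, and it makes an angle of at most $\arcsin(0.1)$ with $-\Delta_AJ$. Integrating (6) shows that $P'(0)\ne0$ and that $\Delta_AP$ makes an angle of at most $\arcsin(0.1)$ with $P'(0)$. The same holds for $A'$. Hence the angle between $\Delta_AJ$ and $\Delta_{A'}J$ is at most $4\arcsin(0.1)<\pi/3$, contradicting (7).

The expected number of grid points with $\|\nabla g\|\le1$ is therefore at most $2+M\cdot O(\epsilon)$. At each grid point, $x(\theta)$ is standard Gaussian. Dividing by $M$ proves the lemma. ∎

### B.2 Proofs of Lemma 6 and Theorem 7

Let $g$ be regular and normalized. View $g,\ell,H,L$ as functions of $\theta$ along the ellipse. Set $N=q^{27}$ and $t=q^{-36}$. Let $E$ be the part of the Fourier series of $L$ with frequencies $|n|>N$, and let $G=g-E$.

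*The remainder $E$ is small.* Let $\sigma_j(\theta)=\sigma(R_j\cos(\theta-\psi_j)-b_j)$. If $\chi_j=0$, this is a trigonometric polynomial of degree at most one. In any case, its derivative has total variation at most $6R_j$. Hence, for $|n|\ge2$,
$$|\hat\sigma_j(n)|\le\frac{R_j\chi_j}{n^2},\qquad\mathbb E|\hat\sigma_j(n)|^2\le\frac{(b_j^2+2)\phi_j}{n^4}.$$
For $|n|>N\ge m$, the coefficient $\hat\sigma_j(n)$ is a high-frequency function of $\zeta_j$. Fact 11 and $r(2\mu)^m\le1$ give $\mathbb E|\hat L(n)|^2\le6B^2\lambda/n^4$.

Let $\theta$ be uniform and independent of $X,Y$. By Parseval's identity,
$$\mathbb E[E(\theta)^2]=O(B^2\lambda/N^3),\qquad\mathbb E[E'(\theta)^2]=O(B^2\lambda/N).$$
By Markov's inequality and our choice of $N$ and $t$,
$$\Pr[|E(\theta)|>t]=O(\epsilon),\qquad\Pr[|E'(\theta)|>\epsilon]=O(\epsilon).\tag{8}$$

*The main part $G$ crosses each level few times.* The function $G$ is continuous. The switching points of the heavy neurons cut the circle into at most $Z=1+2\sum_{\text{heavy}}\chi_j$ pieces, and $\mathbb EZ\le3\lambda$. On each piece, $G$ is a trigonometric polynomial of degree at most $N$. So on that piece it is either constant or takes each value at most $2N$ times.

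**Proof of Lemma 6.** Given $x(\theta)$, the derivative $g'(\theta)=\langle\nabla g(x(\theta)),x'(\theta)\rangle$ is a centered Gaussian with standard deviation $\|\nabla g(x(\theta))\|$. Lemma 13 therefore gives $\Pr[|g'(\theta)|\le2\epsilon]=O(\epsilon)$. With (8),
$$\Pr[|g(\theta)|\le t]\le\Pr[|G(\theta)|\le2t,\ |G'(\theta)|\ge\epsilon]+O(\epsilon).$$
Changing variables on the intervals where $G$ is monotone gives
$$\int_0^{2\pi}\mathbf 1\{|G|\le2t\}\,|G'|\,d\theta=\int_{-2t}^{2t}\#\{\theta:G(\theta)=y\}\,dy\le8tNZ.$$
By Markov's inequality, the remaining probability is $O(tN\lambda/\epsilon)=O(q^{-2}/\epsilon)=O(\epsilon)$. ∎

**Proof of Theorem 7.** Normalize $g$. In the second case of (3), we have $G=g$. In the first case, Lemma 6 and (8) show that $g$ and $G$ have the same sign at both $\theta$ and $\theta+h$, except with probability $O(\epsilon)$.

The function $\operatorname{sign}G$ has at most $(2N+1)Z$ points of discontinuity. One of them lies in $[\theta,\theta+h]$ with probability $O(hN\lambda)=O(1/q)=O(\epsilon)$. ∎

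### B.3 Proof of Theorem 4

After adjusting $c$ and $C$, we may assume that $1/\epsilon$ is a large integer, and it suffices to prove the theorem with $O(\epsilon)$ in place of $\epsilon$.

*Parameters.* Take
$$\mu=d^{-1/4},\qquad m=32(k+1),\qquad B=\big\lceil\sqrt{2(k+2)\ln d}\big\rceil.$$
Then $q=O(k^{3/2}\sqrt{\ln d}/\epsilon)$. For small $c$ and large $d$, we have $q\le d^{1/1000}$, $s\le d^{1/4}$, $r\le d^{k+1}$ and $2\mu\le d^{-1/8}$. These imply the last two conditions in (2).

*The event on the directions.* Let $v_j\in\mathbb R^s$ consist of the first $s$ coordinates of $w_j$. By (1), except with probability $(r^2+2rs)e^{-\sqrt d/2}\le\epsilon$,
$$|\langle w_i,w_j\rangle|\le\mu\ \ (i\ne j),\qquad\|v_j\|^2\le s\mu^2\le d^{-1/4}.$$

Let $\Sigma=2^m\sum_j\|v_j\|^{2(k+1)}$. The moments of the uniform measure on the sphere give
$$\mathbb E\Sigma=2^mr\prod_{i=0}^k\frac{s+2i}{d+2i}\le r\Big(\frac{2^{33}(s+k)}d\Big)^{k+1}\le\Big(\frac\epsilon{\ln d}\Big)^C2^{-k}\le q^{-81}$$
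for suitable $c$ and $C$. So $\Sigma\le q^{-80}$ except with probability $1/q\le\epsilon$. Fix directions with all these properties. The rest of the proof holds for all weights and biases.

*Large biases.* Replace each neuron with $b_j>B$ by zero, and each with $b_j<-B$ by its affine branch. This changes $g$ on a set of measure at most $re^{-B^2/2}\le1/d$. The resulting network is regular. Normalize it as in (3).

*Light neurons.* Write $x=(u,z)$ with $u\in\mathbb R^s$. Let $\Pi$ be the orthogonal projection onto Hermite terms whose degree in $u$ exceeds $k$. We claim that
$$\|\Pi L\|_\gamma^2\le\lambda\Sigma+2\lambda d^{-1/4}.\tag{9}$$

Expand $\sigma(\cdot-b_j)=\sum_nc_{j,n}h_n$. Its derivative is a step function, so for a standard Gaussian scalar $y$,
$$\sum_{n\ge2}nc_{j,n}^2=\operatorname{Var}\mathbf 1\{y>b_j\}\le\phi_j.\tag{10}$$
Let $L_n=\sum_{\text{light}}a_jc_{j,n}h_n(\langle w_j,\cdot\rangle)$. The functions $\Pi L_n$ are mutually orthogonal, and they vanish for $n\le1$.

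For $2\le n\le m$, the Hermite addition formula gives
$$\|\Pi h_n(\langle w_j,\cdot\rangle)\|_\gamma^2=\sum_{l>k}\binom nl\|v_j\|^{2l}(1-\|v_j\|^2)^{n-l}\le2^m\|v_j\|^{2(k+1)}.$$
By the triangle inequality and Cauchy–Schwarz,
$$\|\Pi L_n\|_\gamma^2\le\Sigma\sum_{\text{light}}a_j^2c_{j,n}^2.$$
Summing over $n$ and using (10) gives the first term of (9).

For $L_{>m}=\sum_{n>m}L_n$, the Hermite expansion gives $\|\Pi L_{>m}\|_\gamma^2\le\mathbb E\|\nabla_uL_{>m}\|^2$. Here
$$\nabla_uL_{>m}=\sum_{\text{light}}a_j\,\eta_j(\langle w_j,x\rangle)\,v_j,$$
where $\eta_j$ has only Hermite degrees at least $m$, and $\|\eta_j\|_\gamma^2\le\phi_j$ by (10). For $i\ne j$, the correlation of $\eta_i(\langle w_i,x\rangle)$ and $\eta_j(\langle w_j,x\rangle)$ is at most $\mu^m$ in absolute value. Therefore
$$\mathbb E\|\nabla_uL_{>m}\|^2\le d^{-1/4}(1+r\mu^m)\lambda,$$
which proves (9). Markov's inequality now gives
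$$\Pr[|\Pi L|>q^{-36}]\le q^{79}(\Sigma+2d^{-1/4})=O(\epsilon).\tag{11}$$

*Heavy neurons.* Let $\tilde x=(\tilde u,z)$, where $\tilde u$ is an independent copy of $u$. The variables $\langle w_j,x\rangle$ and $\langle w_j,\tilde x\rangle$ have correlation $1-\|v_j\|^2=\cos h$, where $0\le h\le\pi\|v_j\|/2$. By Fact 9, they lie on opposite sides of $b_j$ with probability at most $\phi_j\|v_j\|$. Hence, except with probability $\lambda d^{-1/8}\le\epsilon$,
$$H(x)=\tilde H:=\sum_{\text{heavy}}a_j(\langle w_j,x\rangle-b_j)\,\mathbf 1\{\langle w_j,\tilde x\rangle>b_j\}.$$

*Conclusion.* Let $p=\ell+\tilde H+L-\Pi L$. For almost every fixed $(z,\tilde u)$, this is a polynomial in $u$ of degree at most $k$. Since $u$ is independent of $(z,\tilde u)$,
$$\Pr[\operatorname{sign}p\ne f(x)]\ge\mathrm{opt}_k(f).$$
When $H=\tilde H$, we have $g-p=\Pi L$. In the second case of (3), this difference is zero. In the first case, Lemma 6 and (11) give $|g|>q^{-36}\ge|\Pi L|$ except with probability $O(\epsilon)$. In both cases $\operatorname{sign}g=\operatorname{sign}p$ with probability $1-O(\epsilon)$. ∎

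### B.4 Proof of Theorem 5

Again we may assume that $1/\epsilon$ is a large integer and prove the bound with $O(\epsilon)$ in place of $\epsilon$. We may also assume that $B$ is an integer.

Let $f(x)=\operatorname{sign}(\sin(\omega x_1+\vartheta))$ for any phase $\vartheta$. Let $x,y$ be independent standard Gaussian vectors, and let $\tilde x=x\cos h+y\sin h$ with $h=q^{-35}$.

As a function of $x_1$, the target has an antiderivative bounded by $\pi/\omega$. Given $\tilde x$, the variable $x_1$ is Gaussian with standard deviation $\sin h$. Integration by parts gives
$$|\mathbb E[f(x)\mid\tilde x]|\le\frac{\pi}{\omega\sin h}.$$
For a regular network, Theorem 7 then yields
$$1-2\operatorname{err}(g,f)=\mathbb E[f(x)\operatorname{sign}g(x)]\le\mathbb E[f(x)\operatorname{sign}g(\tilde x)]+O(\epsilon)\le O(q^{35}/\omega+\epsilon).\tag{12}$$

In each case below, take $\mu=\epsilon^6/B^2$ and choose $c$ so that $r\le e^{\mu^2d/8}$. By (1), the first condition of (2) fails with probability at most $e^{-\mu^2d/4}$, which tends to zero.

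**(a)** Take $m=d$. Then (2) holds and $q=dB/\epsilon$. For $\omega=d^{36}$ we have $q^{35}/\omega\to0$, so (12) proves the claim.

**(b)** Here take $B=\lceil d^{1/6}\rceil$ and $m=B^2$, so that
$$\epsilon^{12}d^{1/3}/16\le\mu^2d\le d^{1/3}.$$
Replace the neurons with $|b_j|>B$ as in Appendix B.3. This changes $g$ on a set of measure at most $re^{-B^2/2}\to0$. The remaining network satisfies (2) with $q=O(\sqrt d/\epsilon)$. So (12) proves the claim, uniformly over all $\omega\ge d^{19}$ and all phases $\vartheta$.

**(c)** Let $z$ be uniform on the cube, and let $y$ be an independent standard Gaussian vector. The laws of $z$ and $z+d^{-2}y$ differ in total variation by at most $1/d$.

For each fixed $z$, the function $y\mapsto g(z+d^{-2}y)$ is a network with the same directions as $g$. The target becomes $\operatorname{sign}(\sin(d^{34}y_1+\vartheta))$ with $\vartheta=d^{36}z_1$. The event on the directions in (b) does not depend on the biases or the phase. Apply (b) for each $z$ and average. ∎
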